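# Testing forecasts on a rolling window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster announces probabilities for the next day's weather, and after $n$ days a test accepts or rejects him. Suppose that, for each $n$, the test rejects correct forecasts with probability at most $\epsilon$. Sandroni shows that a forecaster who knows the test and $n$, but nothing about nature, can pass with probability $1-\epsilon$ on every weather sequence. Chang and Lyuu show that this fails when $n$ is unknown, using a test that reads the entire record. We ask what happens when the test reads only the last $w$ days. As $w\to\infty$ with $w\epsilon\to\lambda>0$, the acceptance probability that an ignorant forecaster can guarantee at every duration, against the hardest such test, tends to a limit $v(\lambda)$. We give a variational formula for $v$. We prove that $v(\lambda)=1-e\lambda$ if and only if $\lambda\le 1/(2e)$, and that $v(\lambda)=(\sqrt{1+\lambda}-\sqrt\lambda)^2$ for $\lambda\ge1/3$. Between these ranges we evaluate $v$ to within $0.02$. We also treat tests that read the entire record when $n$ is known to be one of $d$ values. The best guarantee is then $\max_{1\le k\le d}k(1-k\epsilon)/d$, up to a term exponentially small in the shortest duration. All our upper bounds come from polynomial-time tests.

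## 1 Introduction

Consider a weather forecaster whose work may be reviewed on any day. The reviewer takes the most recent forecasts, compares them with the weather that followed, and applies a published test. Correct forecasts rarely fail the test, whichever day is chosen. How likely to survive the review is a forecaster who knows nothing about the weather?

Dawid [3] proposes calibration as a criterion for forecasts, and Foster and Vohra [6] show that a randomized forecaster can be calibrated on every weather sequence. Sandroni [13] proves that the difficulty is general. Fix the duration $n$ and any test that rejects correct forecasts with probability at most $\epsilon$. Then some forecaster passes with probability at least $1-\epsilon$ on every sequence. Vovk and Shafer [15], Olszewski and Sandroni [10] and Shmaya [14] obtain versions for infinite sequences. In these versions the error of the test is bounded once, for the sequence as a whole. Ignorant forecasters can be exposed if the test sees their entire theory of nature [4, 11] or if their computational power is limited [5, 9].

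The work closest to ours is by Chang and Lyuu [2]. They bound the error at each duration separately and conceal the duration from the forecaster. Their test holds every forecaster to an acceptance probability of at most $1/2+\delta$, on some sequence, at infinitely many durations. To do so it examines the record from the first day on. A reviewer who uses a rolling window cannot do this, and it is not clear how much he gains by concealing the duration.

This paper has two results. The first concerns unrestricted tests and a duration known to be one of $d$ values. The forecaster can choose $k$ of the values at random, prepare for those by Sandroni's theorem, and give up the others. We exhibit one polynomial-time test against which this strategy, with the best $k$, is essentially optimal for every finite set of long durations. For this test, the $1/2+\delta$ of Chang and Lyuu improves to a quantity that tends to zero with the duration.

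The second, which is our main result, concerns tests that read only the last $w$ days. Here nothing is known about the duration. Let $w\to\infty$ and $w\epsilon\to\lambda>0$. We show that the best guarantee against the hardest test converges to the value $v(\lambda)$ of a variational problem, and that

$$
v(\lambda)=\begin{cases}1-e\lambda, & \lambda\le 1/(2e),\\[2pt] \left(\sqrt{1+\lambda}-\sqrt\lambda\right)^2, & \lambda\ge 1/3.\end{cases}
$$

In the first range the forecaster should prepare for essentially every duration. Beyond $1/(2e)$ he does strictly better by giving some up. In the second range he should prepare for short runs of durations, a full window apart. For $1/(2e)<\lambda<1/3$ we have no closed form, only explicit bounds that differ by at most $0.02$. One consequence is that, as $\epsilon\to0$, the bound $1/2$ of Chang and Lyuu is reached at a window of length $(1+o(1))/(2e\epsilon)$.

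Our forecaster combines Sandroni's minimax argument with the Fixed Share algorithm of Herbster and Warmuth [8]. Adamskiy, Koolen, Chernov and Vovk [1] compute the worst-case regret of Fixed Share on every interval and prove it optimal. The products that appear in Section 4 are of the same form as theirs. A forecaster facing a test has a further option, since abandoning a duration costs him only a bounded amount. This makes his optimization problem nonconvex. We handle it with an inequality for subsets of the line (Lemma 7).

Section 2 fixes the model. Section 3 treats finitely many possible durations. Sections 4–5 treat rolling windows, and Section 6 closes with open questions.

## 2 Definitions

We use the model of [2, 13]. The outcome of each period lies in $S\equiv\{1,\dots,K\}$, where $K\ge2$ is fixed. A forecast is an element of $\Delta S$, the set of distributions over $S$. We write $S^*$ for the set of finite outcome sequences and $1^j$ for a run of $j$ outcomes equal to $1$.

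A deterministic forecaster $P$ assigns a forecast $P(\cdot\mid\sigma)$ to every $\sigma\in S^*$. For $y=(y_1,\dots,y_k)$, let

$$
P(y\mid\sigma)\equiv\prod_{i=1}^k P(y_i\mid \sigma y_1\cdots y_{i-1}),
$$

and write $P(y)$ when $\sigma$ is empty. Thus $P$ also describes a data generating process, for which its own forecasts are correct. Every process arises in this way. A forecaster $F$ draws a deterministic forecaster at random. This covers forecasters who toss coins as they go, since the coins may be tossed beforehand. No computational bound is placed on forecasters.

A test $T$ is a Borel function from $\bigcup_n S^n\times(\Delta S)^n$ to $\{\text{accept},\text{reject}\}$. It accepts $P$ on $s\in S^n$ if it accepts $s$ together with the $n$ forecasts that $P$ makes along $s$. Throughout, $0<\epsilon<1$. The test has *error* $\epsilon$ if, for every duration $n$ and every deterministic $P$,

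$$
\sum_{s\in S^n:\ T\text{ rejects }P\text{ on }s}P(s)\le\epsilon .
$$

The guarantee of $F$ at duration $n$ is

$$
\operatorname{acc}_T(F,n)\equiv\min_{s\in S^n}\Pr[T\text{ accepts }F\text{ on }s],
$$

where the probability is over the draw made by $F$. Minimizing over data generating processes gives the same number.

A *$w$-window test* is one whose verdict at each duration $n\ge w$ depends only on $n$ and on the outcomes and forecasts of the last $w$ periods. Our main object is

$$
V(w,\epsilon)\equiv\inf_T\ \sup_F\ \inf_{n\ge w}\operatorname{acc}_T(F,n),
$$

where $T$ ranges over the $w$-window tests with error $\epsilon$. So the forecaster knows the test, but neither the duration nor the process.

Running times count arithmetic operations and comparisons. For rational $\epsilon$ and rational forecasts, our polynomial-time tests also run in polynomial time on a Turing machine. We write $z^+\equiv\max\{z,0\}$, and we read $(1-\epsilon/p)^+$ as $0$ when $p=0$. This expression is then continuous and nondecreasing in $p\ge0$.

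## 3 Durations known up to a finite set

Two earlier theorems set the stage. The first is Sandroni's.

**Theorem 1.** ([13]) *Fix $n$. Suppose that at duration $n$ a test $T$ rejects the correct forecasts of every process with probability at most $\epsilon$. Then some forecaster $F$ has $\operatorname{acc}_T(F,n)\ge1-\epsilon$.*

The second shows that even a bounded uncertainty about $n$ hurts the forecaster.

**Theorem 2.** ([2]) *There is a polynomial-time test $T$ with error $\epsilon$ for which the following holds. Let $F$ be a forecaster and $\delta>0$. Every sufficiently late run of at least*

$$
\frac{(1+2\delta)\ln(\epsilon/2)}{\delta\ln(1-\epsilon/2)}
$$

*consecutive durations contains an $n$ with $\operatorname{acc}_T(F,n)\le1/2+\delta$.*

Our tests are built from one rule. The rule waits for a prescribed word $x$. If the forecaster gave that word probability $p$, the rule can afford to reject with conditional probability $\epsilon/p$. Being deterministic, it takes the necessary randomness from the next few outcomes. The method is a discrete form of the probability integral transform [12], and it refines the marking of least likely outcomes in [2].

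**Lemma 3.** *Let $x\in S^*$ and $\ell\ge1$. There is a polynomial-time rule $C(x,\ell)$, reading $|x|+\ell$ consecutive periods, such that the following hold for every deterministic forecaster $P$ and every preceding outcome sequence $\sigma$:*

1. *If the outcomes after $\sigma$ are drawn from $P(\cdot\mid\sigma)$, the rule rejects $P$ with probability at most $\epsilon$.*
2. *If $y$ is uniform on $S^\ell$, the rule accepts $P$ on $\sigma xy$ with probability at most $(1-\epsilon/P(x\mid\sigma))^++K^{-\ell}$.*

*Proof.* Let $p$ be the product of the probabilities announced for the first $|x|$ outcomes that the rule reads. In each of the remaining $\ell$ periods, sort $S$ by increasing forecast probability, breaking ties by value. Let $\rho_j\in\{0,\dots,K-1\}$ be the position of the actual outcome in the $j$th of these periods, and put

$$
R\equiv K^{-\ell}+\sum_{j=1}^{\ell}\rho_jK^{-j}.
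$$

The rule rejects if and only if the first $|x|$ outcomes spell $x$ and $pR\le\epsilon$.

For item 1, we may assume $P(x\mid\sigma)>0$. Condition on the appearance of $x$, so that $p=P(x\mid\sigma)$. Generate each $\rho_j$ from an independent uniform $U_j\in[0,1)$ by inverting its conditional distribution function. The $i$ least likely outcomes have total probability at most $i/K$, so $\rho_j\ge\lfloor KU_j\rfloor$. Hence $R$ is at least a variable that is uniform on $\{K^{-\ell},2K^{-\ell},\dots,1\}$. It follows that $\Pr[R\le\epsilon/p]\le\epsilon/p$. Since $x$ appears with probability $p$, item 1 holds.

For item 2, the map from $y$ to $(\rho_1,\dots,\rho_\ell)$ is a bijection, because $P$ is deterministic. So $R$ is uniform on the same grid, and $\Pr[pR>\epsilon]\le(1-\epsilon/p)^++K^{-\ell}$. $\square$

Suppose that at duration $n$ a test $T$ applies $C(x,\ell)$ to the last $|x|+\ell$ periods. A minimum is at most an average, so for every $\sigma$ of length $n-|x|-\ell$,

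$$
\operatorname{acc}_T(F,n)\le \mathbb E\left(1-\frac{\epsilon}{P(x\mid\sigma)}\right)^{+}+K^{-\ell}, \tag{1}
$$

where $P$ is the deterministic forecaster drawn by $F$.

**Theorem 4.** *Let $\mu(d,\epsilon)\equiv\max_{1\le k\le d}k(1-k\epsilon)$, the maximum being over integers.*

1. *For every test $T$ with error $\epsilon$ and every set $D$ of $d$ durations, some forecaster $F$ has $\operatorname{acc}_T(F,n)\ge\mu(d,\epsilon)/d$ for all $n\in D$.*
2. *There is a polynomial-time test $T$ with error $\epsilon$ such that, for every forecaster $F$ and every set $D$ of $d$ durations, each at least $32$,*

$$
\sum_{n\in D}\operatorname{acc}_T(F,n)\le\mu(d,\epsilon)+\sum_{n\in D}K^{-n/2}.
$$

*Proof.* Let $k$ attain the maximum, so that $k\epsilon<1$. The forecaster picks a uniformly random $k$-element subset $D'$ of $D$. Consider the test of duration $\max D$ that rejects when $T$ rejects at some duration in $D'$. It rejects correct forecasts with probability at most $k\epsilon$, and Theorem 1 provides a forecaster who passes it with probability at least $1-k\epsilon$. Each $n\in D$ lies in $D'$ with probability $k/d$. This proves item 1.

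For item 2, suppose $n\ge32$ has $b$ binary digits. Let $x_n$ consist of $1^b2$ followed by those digits, written with the outcomes $1$ and $2$. No $x_n$ is a prefix of another, and $|x_n|=2b+1\le n/2$. At duration $n\ge32$ the test applies $C(x_n,n-|x_n|)$ to the whole record. At shorter durations it accepts. By Lemma 3 it has error $\epsilon$.

Fix a deterministic $P$. Since the words are prefix-free, $\sum_nP(x_n)\le1$. Suppose exactly $k$ elements of $D$ have $P(x_n)>\epsilon$. By the Cauchy–Schwarz inequality, the reciprocals of these $k$ probabilities sum to at least $k^2$. Therefore

$$
\sum_{n\in D}\left(1-\frac{\epsilon}{P(x_n)}\right)^+\le k-\epsilon k^2\le\mu(d,\epsilon).
$$

Taking expectations and using (1) proves item 2. $\square$

Since $\mu(d,\epsilon)\le1/(4\epsilon)$, the test in item 2 makes $\sum_n\operatorname{acc}_T(F,n)$ finite for every forecaster. In particular, his guarantee tends to zero with the duration. Moreover, runs of $\lceil1/(2\epsilon)\rceil$ durations suffice in Theorem 2 for every $\delta$. No shorter length works for every $\delta$, because item 1 gives a guarantee of at least $1-d\epsilon$ on any given run of length $d$. To cover infinitely many runs at once, the forecaster would need more than item 1, so this last statement concerns a single run known to him in advance.

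## 4 Tests with a rolling window

In Theorem 4, all the durations compete for the probability that the forecaster assigns to the beginning of the record. With a rolling window, a duration competes only with its neighbors. The following problem describes this competition in the limit, with time measured in windows.

A *rate of length $L>0$* is a bounded measurable function $h:\mathbb R\to[0,\infty)$ that vanishes outside $[0,L]$. For $\lambda>0$, define

$$
p_h(t)\equiv h(t)\exp\left(-\int_{t-1}^{t}h\right),\qquad
v(\lambda)\equiv\sup_{L,\,h}\ \frac1{L+1}\int_0^L\left(1-\frac{\lambda}{p_h(t)}\right)^+dt. \tag{2}
$$

One may think of $h$ as the forecast hazard of rain during a drought. Then $p_h(t)$ is the forecast density of a dry window that ends in rain at time $t$. The function $v$ takes values in $[0,1]$ and is a supremum of convex functions of $\lambda$. It is therefore convex and continuous on $(0,\infty)$.

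We start with the forecaster's side.

**Lemma 5.** *Let $\theta_1,\dots,\theta_N\in[0,1]$, set $\theta_j\equiv0$ for $j>N$, and let $p_j\equiv\theta_j\prod_{i=j+1}^{j+w-1}(1-\theta_i)$. Then*

$$
V(w,\epsilon)\ge\frac1{N+w-1}\sum_{j=1}^N\left(1-\frac{\epsilon}{p_j}\right)^+ .
$$

*Proof.* Let $T$ be a $w$-window test with error $\epsilon$, and let $M\equiv N+w-1$.

We first show that, for any deterministic forecasters $Q_1,\dots,Q_N$, there is a deterministic $P$ with

$$
P(y\mid\sigma)\ge p_j\,Q_j(y\mid\sigma)\qquad\text{for all }j\le N,\ \sigma\in S^{j-1},\ y\in S^w. \tag{3}
$$

This is the Fixed Share construction [8, 1]. Start with any distribution $\pi'_0$ on $\{1,\dots,N\}$. Before period $t$, obtain $\pi_t$ from $\pi'_{t-1}$ by moving a fraction $\theta_t$ of all the weight to the index $t$. Nothing moves when $t>N$. Writing $s_{<t}$ for the outcomes so far, announce

$$
P(\cdot\mid s_{<t})\equiv\sum_j\pi_t(j)\,Q_j(\cdot\mid s_{<t}).
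$$

After seeing $s_t$, let $\pi'_t$ be a distribution satisfying

$$
P(s_t\mid s_{<t})\,\pi'_t(j)=\pi_t(j)\,Q_j(s_t\mid s_{<t})\qquad\text{for all }j.
$$

Any distribution will do if $P(s_t\mid s_{<t})=0$. We have $\pi_j(j)\ge\theta_j$ and $\pi_t(j)\ge(1-\theta_t)\pi'_{t-1}(j)$. By induction on $t\ge j$,

$$
P(s_j\cdots s_t\mid s_{<j})\,\pi'_t(j)\ge\theta_j\prod_{i=j+1}^t(1-\theta_i)\cdot Q_j(s_j\cdots s_t\mid s_{<j}).
$$

Taking $t=j+w-1$ and using $\pi'_t(j)\le1$ gives (3).

Next consider the following zero-sum game. Nature picks $j\le N$ and $s\in S^{j+w-1}$. The forecaster picks a deterministic $P$, and pays $p_j$ if $T$ rejects $P$ on $s$. Nature has finitely many pure strategies, and those of the forecaster produce only finitely many distinct payoff vectors. So von Neumann's minimax theorem applies.

Fix a mixed strategy of nature. Let $Q_j$ be a deterministic forecaster that describes the distribution of $s$ given $j$, and choose $P$ as in (3). For $\sigma\in S^{j-1}$, let $Y$ be the set of $y\in S^w$ such that $T$ rejects $P$ on $\sigma y$. The verdict ignores the first $j-1$ periods. Hence the forecaster who predicts $\sigma$ with certainty and then follows $P$ is rejected on the same sequences $\sigma y$. As $T$ has error $\epsilon$,

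$$
p_j\sum_{y\in Y}Q_j(y\mid\sigma)\le\sum_{y\in Y}P(y\mid\sigma)\le\epsilon .
$$

Averaging over $\sigma$ and $j$ shows that $P$ pays at most $\epsilon$ in expectation. By the minimax theorem, some finite mixture $F$ pays at most $\epsilon$ against every pure strategy of nature. That is,

$$
\operatorname{acc}_T(F,\,j+w-1)\ge(1-\epsilon/p_j)^+\qquad\text{for all }j\le N. \tag{4}
$$

This uses only the first $M$ periods. The same construction works in any block of $M$ consecutive periods, because the verdicts on windows inside the block ignore everything before it.

Finally, let the forecaster cut time into blocks of length $M$, with a uniformly random offset, and use the construction independently in each block. The first block may lack its first $b$ periods. There he uses the sequence $\theta_{b+1},\dots,\theta_N$, which leaves $p_j$ unchanged for $j>b$. If $b\ge N$, he forecasts arbitrarily in that block. For any duration $n\ge w$, the position $j$ of period $n-w+1$ within its block is uniform on $\{1,\dots,M\}$. The lemma now follows from (4). $\square$

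Two choices in Lemma 5 will be used repeatedly. Taking $\theta_j=1/w$ for $j\le N$ gives $p_j\ge1/(ew)$, and we may let $N\to\infty$. Taking $N=k$ and $\theta_j=1/j$ gives $p_j\ge1/k$. Thus, for all $w$, $\epsilon$ and $k\ge1$,

$$
V(w,\epsilon)\ge1-ew\epsilon,\qquad V(w,\epsilon)\ge\frac{k(1-k\epsilon)}{k+w-1}. \tag{5}
$$

The second bound also follows from Theorem 1 and a union bound in each block. When $w\epsilon$ is small it loses an amount of order $\sqrt{w\epsilon}$, whereas the first loses only $ew\epsilon$.

The next theorem shows that Lemma 5 is asymptotically optimal. The test looks for a word of the form $1\cdots12$, like those used by Chang and Lyuu [2].

**Theorem 6.**

1. *Let $\ell\ge1$ and $w\ge\ell+2$. There is a polynomial-time $w$-window test $T$ with error $\epsilon$, applying the same rule at every duration $n\ge w$, for which the following holds. For every forecaster $F$, any $d$ consecutive durations, each at least $w$, include an $n$ with*

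$$
\operatorname{acc}_T(F,n)\le\left(1+\frac{2w}{d}\right)v\big((w-\ell-1)\epsilon\big)+K^{-\ell}.
$$

2. *If $w\to\infty$ and $w\epsilon\to\lambda\in(0,\infty)$, then $V(w,\epsilon)\to v(\lambda)$.*

*Proof.* Let $u\equiv w-\ell-1$. At each duration $n\ge w$, the test applies $C(1^u2,\ell)$ to the last $w$ periods. At shorter durations it accepts. By Lemma 3 it has error $\epsilon$.

Let the given durations be $m+w,\dots,m+w+d-1$. With $N\equiv u+d$, these are the numbers $m+j+\ell$ for $u<j\le N$. Fix any $\sigma\in S^m$ and a deterministic forecaster $P$. Put $c_i\equiv P(1\mid\sigma1^{i-1})$. For $u<j\le N$,

$$
P(1^u2\mid\sigma1^{j-u-1})\le q_j\equiv(1-c_j)\prod_{i=j-u}^{j-1}c_i .
$$

We claim that

$$
\sum_{j=u+1}^N\left(1-\frac{\epsilon}{q_j}\right)^+\le(N+u)\,v(u\epsilon). \tag{6}
$$

The left side is continuous in $c_1,\dots,c_N$, so we may assume that all $c_i$ are positive. Let $z_j\equiv c_1\cdots c_j$, with $z_0\equiv1$. Let $Z$ equal $1$ on $(-\infty,0]$ and interpolate linearly between the values $Z(j/u)=z_j$ for $0\le j\le N$. Set $h\equiv-Z'/Z$ on $[0,N/u]$, wherever the derivative exists, and $h\equiv0$ elsewhere. Then $h$ is a rate of length $N/u$. For $u<j\le N$ and $(j-1)/u<t<j/u$,

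$$
p_h(t)=\frac{-Z'(t)}{Z(t-1)}\ge\frac{u(z_{j-1}-z_j)}{z_{j-u-1}}=uq_j .
$$

By (2),

$$
\frac1u\sum_{j=u+1}^N\left(1-\frac{\epsilon}{q_j}\right)^+\le\int_0^{N/u}\left(1-\frac{u\epsilon}{p_h(t)}\right)^+dt\le\left(\frac Nu+1\right)v(u\epsilon),
$$

which is (6). Now average (6) over the draw of $F$ and apply (1). The guarantees at the $d$ durations sum to at most $(d+2u)v(u\epsilon)+dK^{-\ell}$. This proves item 1. Letting $d\to\infty$, we also obtain

$$
V(w,\epsilon)\le v\big((w-\ell-1)\epsilon\big)+K^{-\ell}. \tag{7}
$$

For item 2, take $\ell=\lceil\sqrt w\,\rceil$ in (7). The continuity of $v$ gives $\limsup V(w,\epsilon)\le v(\lambda)$.

Conversely, let $h$ be a rate of length $L$, and reverse it by setting $g(t)\equiv h(L-t)$. Apply Lemma 5 with

$$
N\equiv\lceil Lw\rceil,\qquad \theta_j\equiv1-\exp\left(-\int_{(j-1)/w}^{j/w}g\right).
$$

For almost every $t\in(0,L)$, the Lebesgue differentiation theorem gives, with $j=\lceil tw\rceil$,

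$$
wp_j=w\theta_j\exp\left(-\int_{j/w}^{(j+w-1)/w}g\right)\longrightarrow g(t)\exp\left(-\int_t^{t+1}g\right)=p_h(L-t).
$$

Hence $(1-\epsilon/p_{\lceil tw\rceil})^+\to(1-\lambda/p_h(L-t))^+$ almost everywhere. Also $(N+w-1)/w\to L+1$. By dominated convergence,

$$
\liminf V(w,\epsilon)\ge\frac1{L+1}\int_0^L\left(1-\frac{\lambda}{p_h(t)}\right)^+dt .
$$

Taking the supremum over $L$ and $h$ finishes the proof. $\square$

The sequence $\sigma$ in the proof of item 1 is arbitrary. We may therefore apply that argument repeatedly, each time extending the sequence found before. For every $F$ and $\delta>0$, this yields a single infinite sequence on which the acceptance probability is infinitely often at most the right side of (7) plus $\delta$.

## 5 Evaluating the limit

For any rate $h$, the function $Z(t)=\exp(-\int_0^th)$ is a positive solution of the delay equation $Z'(t)=-p_h(t)Z(t-1)$. It is classical that $1/e$ is the largest constant coefficient for which this equation has a positive solution [7]. This suggests the value $1-e\lambda$. However, the forecaster may abandon some durations in order to raise $p_h$ at the others. The next lemma limits what he can gain in this way. For a set of reals, $|\cdot|$ denotes Lebesgue measure.

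**Lemma 7.** *Let $G\subseteq[0,L]$ be measurable. Put $B\equiv[0,L+1]\setminus G$ and $m(t)\equiv|G\cap[t,t+1]|$. For every $0<a\le1$,*

$$
\int_G\ln\frac{a}{m(t)}\,dt\le a\,|B| .
$$

*Proof.* Suppose first that $a=1$. Fix $t\in G$. As $x$ runs from $t$ to $t+1$, the quantity $1-|B\cap[t,x]|$ falls from $1$ to $m(t)$. It is absolutely continuous, with derivative $-1$ almost everywhere on $B$ and $0$ almost everywhere off $B$. Thus

$$
\ln\frac1{m(t)}=\int_{B\cap[t,t+1]}\frac{dx}{1-|B\cap[t,x]|},
$$

where both sides may be infinite. By Tonelli's theorem,

$$
\int_G\ln\frac1{m(t)}\,dt=\int_B\ \int_{G\cap[x-1,x]}\frac{dt}{1-|B\cap[t,x]|}\ dx .
$$

In the inner integral, the denominator is at least $1-|B\cap[x-1,x]|\ge|G\cap[x-1,x]|$. So the inner integral is at most $1$, and the whole is at most $|B|$. In particular, $\ln m$ is integrable on $G$.

For general $a$, stretch $G$ by the factor $1/a$ and leave its complement alone. That is, for $t\ge0$ let

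$$
\psi(t)\equiv\frac{|G\cap[0,t]|}{a}+|[0,t]\setminus G| .
$$

This map is increasing and bi-Lipschitz. Define $\tilde B$ and $\tilde m$ from $\tilde G\equiv\psi(G)\subseteq[0,\psi(L)]$ as $B$ and $m$ were defined from $G$. Then $|\tilde B|=|B|$. Since $\psi$ does not decrease distances, the preimage of $[\psi(t),\psi(t)+1]$ lies in $[t,t+1]$. Hence $\tilde m(\psi(t))\le m(t)/a$. The case already proved and a change of variables give

$$
|B|\ge\int_{\tilde G}\ln\frac1{\tilde m}=\frac1a\int_G\ln\frac1{\tilde m(\psi(t))}\,dt\ge\frac1a\int_G\ln\frac a{m(t)}\,dt. \qquad\square
$$

**Theorem 8.** *The function $v$ satisfies the following.*

1. *If $0<\lambda\le1/(2e)$, then $v(\lambda)=1-e\lambda$. If $\lambda>1/(2e)$, then $v(\lambda)>1-e\lambda$.*
2. *If $\lambda\ge1/3$, then $v(\lambda)=(\sqrt{1+\lambda}-\sqrt\lambda)^2$.*
3. *If $1/(2e)\le\lambda\le1/3$, then $\alpha-0.02\le v(\lambda)\le\alpha$, where $\alpha=\alpha(\lambda)$ is the unique solution in $[1/3,1/2]$ of $\alpha e^{1/\alpha-3}=\lambda$.*

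*Proof.* One estimate gives all three upper bounds. Let $h$ be a rate of length $L$, let $G\equiv\{t\in[0,L]:p_h(t)>\lambda\}$, and take $B$ and $m$ as in Lemma 7. On $G$, both $\ln h$ and $\ln p_h$ are bounded. Exchanging the order of integration gives

$$
\int_G\int_{t-1}^th(x)\,dx\,dt=\int_{\mathbb R}h(x)m(x)\,dx\ge\int_Ghm .
$$

Together with $\ln(hm)\le hm-1$, this yields

$$
\int_G\ln p_h\le\int_G(\ln h-hm)\le\int_G\ln\frac1{em}.
$$

So by Lemma 7, for $0<a\le1$,

$$
\int_G\ln(eap_h)\le a|B| . \tag{8}
$$

For any $c>0$, the inequality $1/z\ge1-\ln z$ at $z=cp_h$ reads

$$
\frac1{p_h}\ge c\left(2+\ln\frac ac-\ln(eap_h)\right).
$$

Integrating over $G$ and using (8), we get

$$
\int_0^L\left(1-\frac{\lambda}{p_h}\right)^+=|G|-\lambda\int_G\frac1{p_h}\le\left(1-\lambda c\left(2+\ln\frac ac\right)\right)|G|+\lambda ca\,|B| .
$$

Because $|G|+|B|=L+1$, it follows that

$$
v(\lambda)\le\max\left\{1-\lambda c\left(2+\ln\frac ac\right),\ \lambda ca\right\}\qquad\text{for all }0<a\le1,\ c>0. \tag{9}
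$$

We make three choices in (9).

- For $\lambda\le1/(2e)$, take $a=1$ and $c=e$. The bound is $\max\{1-e\lambda,e\lambda\}=1-e\lambda$.
- For $\lambda\ge1/3$, take $a=c=\sqrt{1+1/\lambda}-1$, which is at most $1$. Then $1-2\lambda a=\lambda a^2$, so both terms equal $\lambda a^2=(\sqrt{1+\lambda}-\sqrt\lambda)^2$.
- For $1/(2e)\le\lambda\le1/3$, take $a=1$ and $c=e^{3-1/\alpha}=\alpha/\lambda$. Both terms equal $\alpha$.

In the last case $\alpha$ is well defined, since $\alpha\mapsto\alpha e^{1/\alpha-3}$ decreases from $1/3$ to $1/(2e)$ on $[1/3,1/2]$.

For the lower bounds, pass to the limit in (5), using Theorem 6 and $k=\lceil aw\rceil$. For all $\lambda>0$ and $a>0$,

$$
v(\lambda)\ge1-e\lambda,\qquad v(\lambda)\ge\frac{a(1-\lambda a)}{1+a}. \tag{10}
$$

The first inequality gives the equality in item 1. For $a=\sqrt{1+1/\lambda}-1$ we have $1-\lambda a=\lambda a(1+a)$, so the second gives $v(\lambda)\ge\lambda a^2$. This proves item 2.

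The remaining claims need rates with short pauses. Fix $0<r\le1/2$. Let $h$ have period $1+r$, with

$$
h(t)=\frac1{1-\min\{t,r\}}\quad\text{for }0\le t\le1,\qquad h(t)=0\quad\text{for }1<t<1+r .
$$

For $0\le t\le1$, direct integration gives

$$
h(t)\exp\left(-\int_0^th\right)=\exp\left(-\frac{(t-r)^+}{1-r}\right),\qquad\int_{t-1}^0h=\frac{(1-r-t)^+}{1-r}.
$$

Consequently,

$$
\ln\frac1{p_h(t)}=1-\frac{\min\{t,\,1-t,\,r\}}{1-r},\qquad\int_0^1\frac{dt}{p_h(t)}=e\left(2(1-r)-e^{-r/(1-r)}\right).
$$

Restricting $h$ to finitely many whole periods produces a rate, and does not decrease $p_h$ on those periods. Letting their number grow, we obtain

$$
v(\lambda)\ge\frac{1-e\lambda\left(2(1-r)-e^{-r/(1-r)}\right)}{1+r}. \tag{11}
$$

At $r=0$ the right side equals $1-e\lambda$, and its derivative in $r$ is $2e\lambda-1$. This derivative is positive for $\lambda>1/(2e)$, which completes item 1.

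For item 3, use (10) with $a=1$ and (11) with $r=1/2$. They show that $v(\lambda)$ is at least each of

$$
1-e\lambda,\qquad\tfrac23\big(1-(e-1)\lambda\big),\qquad\tfrac12(1-\lambda).
$$

Use these three lines on $[1/(2e),0.212]$, $[0.212,0.258]$ and $[0.258,1/3]$, respectively. The function $\alpha(\lambda)$ is the inverse of a decreasing convex function, so it is convex. On each interval its excess over the line is therefore largest at an endpoint. The excess is zero at $1/(2e)$ and at $1/3$. At $0.212$, both adjacent lines exceed $0.423$, while $\alpha<0.442$. At $0.258$, both are at least $0.371$, while $\alpha<0.385$. The excess is thus below $0.02$ throughout. $\square$

The bounds (5) and (7) also settle the extreme regimes.

**Corollary 9.**

1. *If $w\epsilon\to0$ and $w/\ln(1/\epsilon)\to\infty$, then $1-V(w,\epsilon)=(e+o(1))\,w\epsilon$.*
2. *If $\epsilon\to0$ and $w\epsilon\to\infty$, then $V(w,\epsilon)=(1+o(1))/(4w\epsilon)$.*

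*Proof.* For item 1, take $\ell=\lceil\log_K(1/\epsilon)\rceil=o(w)$. By (5), (7) and Theorem 8, eventually

$$
e(w-\ell-1)\epsilon-\epsilon\le1-V(w,\epsilon)\le ew\epsilon .
$$

For item 2, the lower bound is (5) with $k=\lceil1/(2\epsilon)\rceil=o(w)$. The upper bound is (7) with $\ell=\lceil\log_Kw\rceil$, since $(\sqrt{1+\lambda}-\sqrt\lambda)^2\le1/(4\lambda)$. $\square$

The bounds are close even for moderate parameters. For $w=250$ and $\epsilon=0.05$, taking $k=10$ in (5) and $\ell=13$ in (7) gives $0.019<V(w,\epsilon)<0.021$.

Theorem 8 can also be read from the reviewer's side. The function $v$ is convex, positive and tends to zero, so it is strictly decreasing. Fix a target $\beta\in(0,1)$ and let $\epsilon\to0$. The guarantee falls to $\beta$ at a window of length

$$
(1+o(1))\,\frac{1-\beta}{e\epsilon}\quad\text{if }\beta\ge\frac12,\qquad\qquad(1+o(1))\,\frac{(1-\beta)^2}{4\beta\epsilon}\quad\text{if }\beta\le\frac13 .
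$$

## 6 Conclusion

We have measured what an ignorant forecaster loses when the duration is concealed. A polynomial-time test that reads the entire record can drive his guarantee to zero. A test that reads a window of bounded length cannot. For long windows the loss is governed by the product of the window length and the error, and a polynomial-time test that looks for a single word is asymptotically the hardest.

We do not know the exact value of $v(\lambda)$ for $1/(2e)<\lambda<1/3$, or whether some periodic rate is optimal there. Also, our forecasters come from the minimax theorem and need not be efficient. In the spirit of [2, 5], it would be interesting to know how much of the guarantee $v(\lambda)$ remains when the forecaster must run in time polynomial in the window length.
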